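# Trading Outliers for Value in Multi-Objective Submodular Optimization: an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Malherbe and Scaman (2022) proposed maximizing the $p$-th quantile of $d$ monotone submodular objectives over sets of size $K$. Their universal guarantee needs about $K\ln d$ elements and vanishes as $d$ grows. We determine how far it can be improved when the output is judged at a higher quantile $q$. For constants $p$, $q$ and a constant budget factor $\beta\ge1$, let $z>p$ solve $(1-p/z)(1-e^{-\beta z})=1-q$. Unless P = NP, the best polynomial-time ratio against the optimal $p$-th quantile is $1-e^{-\beta(1-z)_+}$, up to an arbitrarily small constant. The hardness holds for coverage functions, and a deterministic greedy method matches it. For modular objectives and $\beta=1$, the threshold for randomized algorithms is $(1-z)_+$, unless NP ⊆ BPP. For example, with no extra budget, the best ratio between the output's median and the max-min optimum is $1-2/e\approx0.264$. The SOFTSAT algorithm guarantees at most $0.1$ there, however its non-positive parameter is tuned.

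## 1. Introduction

When one set of $K$ elements has to serve $d$ submodular objectives, the average can hide poorly served objectives, and the minimum can be dictated by a few outliers. Malherbe & Scaman (2022) therefore proposed to maximize the $p$-th quantile. They showed that no positive ratio is achievable in polynomial time unless P = NP. They also showed that their algorithm SOFTSAT reaches the ratio $\ln 2/(\lceil pd\rceil\ln 4d)$ with $K\lceil\ln 4d\rceil$ elements, while noting that extra elements are seldom available in practice.

Their formulation has a second parameter that can be relaxed: the quantile level. We can compare with an optimum that discards a fraction $p$ of the objectives, and let the algorithm discard a larger fraction $q$. Ratios independent of $d$ then become possible, even within the original budget.

We find the best such ratio for all constant $p$, $q$ and budget factors. Our contributions are: (1) an NP-hardness bound in closed form, valid for coverage functions; (2) a matching deterministic algorithm, with a variant whose single output matches the bound at every level $q$; (3) the exact randomized threshold for modular objectives at the original budget; (4) an example on which SOFTSAT stays well below the threshold for every non-positive parameter.

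Section 2 states the main theorem. Section 3 gives the hardness construction, Section 4 the algorithms, and Section 5 some values of the threshold. Proofs are in the appendix.

**Related work.** The closest work is that of Malherbe & Scaman (2022), which compares a quantile only with itself. For the minimum, Krause et al. (2008) proved inapproximability and recovered the optimal value with a logarithmically larger budget. The ratio $1-1/e-\varepsilon$ is achievable for the minimum when $K$ is large compared with $d$ (Chekuri et al., 2010; Udwani, 2018; Spaeh & Miyauchi, 2025), or in expectation over a random set (Chen et al., 2017). Here $d$ is unrestricted, the output is one set, and the objectives served by the optimum are unknown. Extra outliers have also been allowed in partial set multi-cover, with cost factors that grow with the instance (Shi et al., 2019).

Our reduction descends from the partition systems of Feige (1998), whose theorem on maximum coverage corresponds to the point where our ratio becomes zero at $\beta=1$. Barman et al. (2021) extended his method to concave coverage objectives. Quantiles are not concave, so an algorithm could profit from spending its budget unevenly, and our reduction has to exclude this. To do so we hide real questions among dummy ones, an idea of Feige & Kilian (2000), and randomize the size of each test.

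Our algorithm combines time-varying weights, as in the distorted greedy method (Feldman, 2021; Harshaw et al., 2019), with online gradient descent (Zinkevich, 2003). No-regret updates over objectives were used for the max-min problem by Chen et al. (2017) and Udwani (2018).

## 2. Problem Statement and Preliminaries

**Setup.** Let $F=(F_1,\dots,F_d)$ be non-negative monotone submodular functions on a ground set $\mathcal V$ of size $n\ge K$, accessed by evaluation. For $x\in\mathbb R^d$ and $p\in(0,1)$, let $Q_p(x)$ be the $\lceil pd\rceil$-th smallest coordinate, and let $Q_0(x)$ be the smallest. For $p>0$,

$$Q_p(x)\ge v\iff \#\{i:x_i<v\}<pd.$$

Write $\mathrm{OPT}_p=\max_{|S|\le K}Q_p(F(S))$ and $x_+=\max(x,0)$. An algorithm has *ratio $\rho$ at $(p,q,\beta)$* if, on every instance, it returns a set $S$ with

$$|S|\le\lceil\beta K\rceil\quad\text{and}\quad Q_q(F(S))\ge\rho\cdot\mathrm{OPT}_p .$$

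A randomized algorithm must do so with probability at least $2/3$. Throughout, $p\in[0,1)$, $q\in(0,1)$, $\beta\ge1$ and $\varepsilon\in(0,1)$ are constants, while $n$, $d$ and $K$ belong to the input.

A *modular* objective is a sum of non-negative weights over $S$. A *coverage* objective is the fraction of a finite universe covered by sets attached to the elements of $S$.

**Definition 2.1** (Threshold). The function

$$\Gamma(z)=\Big(1-\frac pz\Big)\big(1-e^{-\beta z}\big)$$

is an increasing bijection from $(p,\infty)$ to $(0,1)$. We set

$$z^\star=\Gamma^{-1}(1-q),\qquad \tau^\star=\beta(1-z^\star)_+,\qquad \rho^\star=1-e^{-\tau^\star}.$$

**Theorem 2.2** (Main result).

1. *For monotone submodular objectives, the ratio $\rho^\star-\varepsilon$ at $(p,q,\beta)$ is achievable in deterministic polynomial time. The ratio $\rho^\star+\varepsilon$ is not, unless P = NP.*
2. *For modular objectives and $\beta=1$, the ratio $\tau^\star-\varepsilon$ is achievable in randomized polynomial time. The ratio $\tau^\star+\varepsilon$ is not, unless NP ⊆ BPP.*

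The theorem follows from Propositions 3.3, 4.1 and 4.3. The threshold is positive exactly when $q>p+(1-p)e^{-\beta}$. Moreover $z^\star>p/q$, so a ratio $\rho$ at a level $q>p$ requires $\beta\ge\frac{q}{q-p}\ln\frac1{1-\rho}$, unless P = NP.

**Preliminaries.** A baseline follows from standard tools. Run the greedy algorithm for $\lceil\beta K\rceil$ steps on $\frac1d\sum_i\min(1,F_i/\mathrm{OPT}_p)$. It reaches the value $(1-p)(1-e^{-\beta})$ (Nemhauser et al., 1978), and Markov's inequality gives the ratio

$$1-\frac{p+(1-p)e^{-\beta}}{q}.\tag{1}$$

For $p=0$, the positive part of (1) equals $\rho^\star$, so our hardness result shows that this simple argument is optimal. For $0<p<q$, however, (1) never exceeds $1-p/q$, whereas $\rho^\star\to1$ as $\beta\to\infty$.

The other natural candidate is SOFTSAT. It greedily maximizes $\frac1s\ln\big(\frac1d\sum_ie^{sF_i(S)}\big)$ for a parameter $s<0$, or the mean for $s=0$.

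**Proposition 2.3** (A limit of SOFTSAT). *For every $K\ge200$ there is a modular instance with $\mathrm{OPT}_0\ge1$ on which $K$ steps of SOFTSAT return a set $S$ with $Q_{1/2}(F(S))=0.1$. This holds for every $s\le0$, even if $s$ changes at each step.*

The example covers both the grid search and the adaptive rule of Malherbe & Scaman (2022). At $(0,\frac12,1)$, the thresholds are $\rho^\star=1-2/e\approx0.264$ and $\tau^\star=1-\ln2\approx0.307$.

## 3. Inapproximability of the Quantiles

We build instances in which an optimal set coordinates its elements perfectly, and in which it is hard to do better than choosing them independently.

### 3.1. Aligned and Scattered Sets

**Definition 3.1** (Tests). Let $C$ be a finite set of colours. A *test* of size $k$ consists of $k$ *slots* $(V_j,\chi_j)$, where $V_j\subseteq\mathcal V$ and $\chi_j:V_j\to C$. A *hit* of $S\subseteq\mathcal V$ is a pair $(j,u)$ with $u\in S\cap V_j$, and its colour is $\chi_j(u)$.

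The set $S$ is *aligned* on the test if each slot has exactly one hit and all hits have the same colour. It is *$\delta$-scattered* if:

- (a) there are at most $(\beta+\delta)k$ hits;
- (b) each slot has at most $\delta k$ hits;
- (c) hits in different slots have different colours.

**Proposition 3.2** (Aligned versus scattered). *For every $\beta\ge1$ and $\delta\in(0,1)$ there are a finite set $C$ and a constant $k_{\max}$ with the following property. Given $\mathcal V$, $K$ and a list of tests with sizes in $[1/\delta,k_{\max}]$, it is NP-hard to distinguish between:*

- *YES: some set of size $K$ is aligned on every test;*
- *NO: every set of size at most $\lceil\beta K\rceil$ is $\delta$-scattered on at least a fraction $1-\delta$ of the tests.*

Condition (c) is the usual soundness property of Label Cover. Conditions (a) and (b) take the place of concavity: no set can concentrate its budget on a noticeable fraction of the tests.

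### 3.2. From Tests to Objectives

Fix rationals $z\in(0,1)$ and $\theta\in(0,1]$. We draw a random objective by the following independent choices.

1. Pick a test from the list uniformly, and let $k$ be its size.
2. Declare the objective *open* with probability $\theta$.
3. Declare each colour $c$ *coarse* with probability $z$, and *fine* otherwise.
4. Give each colour $c$ a uniform shift $h_c\in\mathbb Z_k$.

A hit of colour $c$ in slot $j$ receives the set

$$D(j,c)=\begin{cases}\{j+h_c\}&\text{if $c$ is fine,}\\ \mathbb Z_k&\text{if $c$ is coarse, the objective is open and } j+h_c=0,\\ \emptyset&\text{otherwise.}\end{cases}$$

The coverage and modular versions of the objective are

$$F^{\rm cov}(S)=\frac1k\Big|\bigcup_{\text{hits }(j,u)}D(j,\chi_j(u))\Big|,\qquad F^{\rm mod}(S)=\frac1k\sum_{\text{hits }(j,u)}\big|D(j,\chi_j(u))\big| .$$

Each test has boundedly many outcomes, whose probabilities have bounded denominators. Listing the outcomes with the right multiplicities gives $F_1,\dots,F_d$ in polynomial time.

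**Proposition 3.3** (Hardness). *For coverage objectives, it is NP-hard to distinguish instances with $\mathrm{OPT}_p\ge1$ from instances in which every set of size at most $\lceil\beta K\rceil$ has $Q_q(F(S))\le\rho^\star+\varepsilon$. For modular objectives, the same holds with $\tau^\star$ in place of $\rho^\star$.*

The construction explains the formula for $\Gamma$. An aligned set fully serves all but a fraction $z(1-\theta)$ of the objectives, so we take $\theta\approx1-p/z$. A scattered set spreads its fine contributions over all objectives and lifts each to at most about $1-e^{-\beta(1-z)}$. To go higher, an objective must be open and receive a full coarse contribution. This has probability at most about $\theta(1-e^{-\beta z})\approx\Gamma(z)$.

## 4. The INLIERSAT Algorithm

### 4.1. Definition of INLIERSAT

Given a target value $v>0$, define the residuals and the polytope

$$r_i(S)=\Big(1-\frac{F_i(S)}v\Big)_+,\qquad P=\Big\{y\in[0,1]^d:\ \frac1d\sum_iy_i\ge1-p\Big\}.$$

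A vector $y\in P$ is a fractional guess of which objectives the optimum serves. The algorithm tries to shrink $r_i$ by a factor $1-y_i/K$ per step, and ignores the objectives for which this rate is too slow to matter. After each greedy run, a gradient step corrects the guess.

**Algorithm 1** INLIERSAT

**Require:** $\mathcal V,K,F,p,q,\beta$, target $v>0$, parameter $z\in(p,1)$, number of runs $J$

```
1: y ← (1,…,1);  T ← ⌈βK⌉
2: repeat J times
3:     S_0 ← ∅;  g ← (0,…,0)
4:     for t = 0 to T−1 do
5:         w_i ← 1{y_i > 1−z} · (1 − y_i/K)^(T−t−1)    for all i
6:         g_i ← g_i + w_i · r_i(S_t)/K                for all i
7:         u ← argmin over u ∈ V of Σ_i w_i · r_i(S_t ∪ {u})
8:         S_{t+1} ← S_t ∪ {u}
9:     record S_T
10:    y ← Euclidean projection of y − g/((β+1)√J) onto P
11: return the recorded set with the largest Q_q(F(·))
```

In line 5 we use the convention $0^0=1$.

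### 4.2. Approximation Guarantees

**Proposition 4.1** (One quantile). *With suitable constants $z$ and $J$, and a binary search over $v$, INLIERSAT has ratio $\rho^\star-\varepsilon$ at $(p,q,\beta)$. It makes $O(nK\log(nd))$ evaluations of $F$.*

For each target, the number of greedy runs is independent of $n$, $d$ and $K$. The parameter $z$ depends on $q$. A slower variant removes this dependence.

**Proposition 4.2** (All quantiles at once). *For fixed $p$, $\beta$ and $\varepsilon$, a deterministic polynomial-time algorithm returns one set $S$ of size at most $\lceil\beta K\rceil$ such that*

$$Q_q(F(S))\ge\big(\rho^\star(p,q,\beta)-\varepsilon\big)\,\mathrm{OPT}_p\qquad\text{for all }q\in(0,1).$$

By Proposition 3.3, the curve $q\mapsto\rho^\star$ cannot be raised at any point unless P = NP, even by giving up all its other points.

### 4.3. Modular Objectives

The balanced news feed application of Malherbe & Scaman (2022) has modular objectives. For these, linear programming gives a better ratio.

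**Proposition 4.3** (Modular objectives). *For modular objectives, a randomized polynomial-time algorithm has ratio $\tau^\star-\varepsilon$ at $(p,q,1)$.*

The algorithms of Propositions 4.2 and 4.3 use exhaustive search when $K$ is below a constant, so the degree of their running time depends on the fixed parameters.

## 5. Numerical Values

The table evaluates the formulas above to three decimals.

| $p$ | $q$ | $\beta$ | Baseline (1) | Submodular threshold | Modular threshold |
|---|---|---|---|---|---|
| 0 | 0.5 | 1 | 0.264 | 0.264 | 0.307 |
| 0.1 | 0.5 | 1 | 0.138 | 0.149 | 0.161 |
| 0.2 | 0.75 | 1 | 0.341 | 0.381 | 0.479 |
| 0.2 | 0.3 | 3 | 0.201 | 0.384 | not determined |
| 0.2 | 0.3 | 10 | 0.333 | 0.964 | not determined |

## 6. Conclusion

For constant parameters, we determined the exact trade-off between value, outliers and budget in submodular quantile maximization. For modular objectives with $\beta>1$, we proved the hardness bound $\tau^\star$ but no matching algorithm. Whether $\min(1,\tau^\star)$ is achievable in that case remains open.

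## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

Dance, C. R. An inequality for the sum of independent bounded random variables. arXiv:1210.6484, 2012. Published in *J. Theoret. Probab.*

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Feige, U. and Kilian, J. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.*, 2000.

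Feldman, M. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. *ICML*, 2019.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. Robust submodular observation selection. *JMLR*, 2008.

Malherbe, C. and Scaman, K. Robustness in multi-objective submodular optimization: a quantile approach. *ICML*, 2022.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Shi, Y., Ran, Y., Zhang, Z., Willson, J., Tong, G., and Du, D.-Z. Approximation algorithm for the partial set multi-cover problem. *J. Global Optim.*, 2019. arXiv:1811.08185.

Spaeh, F. and Miyauchi, A. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

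Udwani, R. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Results Used in the Proofs

A *Label Cover* instance consists of a biregular bipartite graph $(A,B,E)$ with $|A|\ge2$, alphabets $\Sigma$ and $C$, and a map $\pi_{ab}:\Sigma\to C$ for each edge. Labels $\sigma\in\Sigma$ for $a$ and $c\in C$ for $b$ satisfy the edge $ab$ if $\pi_{ab}(\sigma)=c$.

**Theorem A.1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a fraction $\eta$ of them.*

**Theorem A.2** (Dance, 2012, Theorem 1). *If $X$ is a finite sum of independent $[0,1]$-valued random variables and $\mathbb EX=\lambda$, then $\mathbb P(X\le1)\le\max(1+\lambda,e)\,e^{-\lambda}$.*

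## B. Proofs of the Theoretical Results

**Proof of Proposition 2.3.** Put $\alpha=0.68$. Take a finite set $U$ with disjoint blocks $U_1,\dots,U_K$ of relative sizes $|U_t|/|U|=\frac\alpha K(1-\frac\alpha K)^{t-1}$. The part outside the blocks has relative size $(1-\alpha/K)^K>1/2$. The objectives are indexed by $[K]\times U$, and there are $2K$ elements:

- $o_a$, for $a\in[K]$, gives weight $1$ to the objectives in $\{a\}\times U$;
- $u_t$, for $t\in[K]$, gives weight $0.1/K$ to every objective, and a further $100$ to those in $[K]\times U_t$.

The set $\{o_1,\dots,o_K\}$ shows that $\mathrm{OPT}_0\ge1$. The set $\{u_1,\dots,u_K\}$ has median $0.1$. It remains to show that SOFTSAT picks $u_t$ after $u_1,\dots,u_{t-1}$. Among the remaining $u_j$, it prefers $u_t$, whose block is the largest. We compare $u_t$ with $o_a$.

If $s=0$, then $u_t$ raises the mean by more than $50\alpha/K$, and $o_a$ raises it by $1/K$.

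If $s=-\sigma<0$, the algorithm minimizes $\Psi=\sum_ie^{-\sigma F_i}$. Adding $o_a$ multiplies $\Psi$ by

$$1-\frac{1-e^{-\sigma}}K\ \ge\ \exp\Big(-\frac{1-e^{-\sigma}}{K-1}\Big).$$

Let $\nu=(1-\alpha/K)^{t-1}>1/2$ and $\zeta=e^{-100\sigma}$. Adding $u_t$ multiplies $\Psi$ by

$$e^{-0.1\sigma/K}\Big(1-\frac\alpha K\cdot\frac{\nu(1-\zeta)}{\nu+(1-\nu)\zeta}\Big)\ \le\ \exp\Big(-\frac{0.1\sigma+\alpha\tanh(50\sigma)}K\Big).$$

It therefore suffices that $\alpha\tanh(50\sigma)>\frac{200}{199}(1-e^{-\sigma})-0.1\sigma$. For $\sigma\le0.1$, the left side exceeds $6\sigma$ by concavity, and the right side is below $\sigma$. For $\sigma\ge0.1$, the left side exceeds $0.679$, and the right side is at most $0.9-0.1\ln10+\frac1{199}<0.675$. ∎

**Proof of Proposition 3.2.** Let $R=\lceil52\beta/\delta^3\rceil$, and define

$$H_\kappa=R^{2\kappa}\ \ (0\le\kappa\le R),\qquad k_\kappa=R^{2\kappa-1}\ \ (1\le\kappa\le R),\qquad W=H_R .$$

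Start from Theorem A.1 with $\eta=\delta/(2W^4)$. Put $\mathcal V=A^W\times\Sigma^W$ and $K=|A|^W$.

To draw a test, pick $\kappa\in[R]$ and $b\in B$ uniformly, and let $k=k_\kappa$. Independently for each $j\le k$, pick a uniform position $m_j\in[W]$ and a uniform neighbour $a_j$ of $b$. Let $\mathbf a^j\in A^W$ have $a_j$ in position $m_j$ and independent uniform entries elsewhere. Set

$$V_j=\{\mathbf a^j\}\times\Sigma^W,\qquad \chi_j(\mathbf a^j,\sigma)=\pi_{a_jb}(\sigma_{m_j}).$$

By biregularity, each $\mathbf a^j$ is uniform on $A^W$. If we always draw $k_R$ slots and discard the excess, the sample space is uniform and of polynomial size. Its outcomes form the list of tests.

*YES case.* Attach to each tuple in $A^W$ its labels under a satisfying labelling. This set has size $K$ and hits each slot exactly once. Every hit has the label of $b$ as its colour.

*NO case.* Fix $S$ with $|S|\le\lceil\beta K\rceil$, and let $\ell(\mathbf a)=|S\cap(\{\mathbf a\}\times\Sigma^W)|$. Since $K\ge R\ge4/\delta$, the mean $\mu$ of $\ell$ is at most $\beta+\delta/4\le2\beta$. Call slot $j$ *light* if $\ell(\mathbf a^j)\le H_{\kappa-1}$, *heavy* if $\ell(\mathbf a^j)>H_\kappa$, and *medium* otherwise. We bound the probabilities of four bad events.

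*(i) Some slot is heavy.* By Markov's inequality and a union bound, this has probability at most $k_\kappa\mu/H_\kappa=\mu/R$.

*(ii) Medium slots carry more than $\delta k/4$ hits.* The $R$ intervals $(H_{\kappa-1},H_\kappa]$ are disjoint. Averaging over $\kappa$, the number of medium hits divided by $k$ therefore has mean at most $\mu/R$. The event has probability at most $4\mu/(\delta R)$.

*(iii) Light slots carry more than $(\mu+\delta/2)k$ hits.* Fix $\kappa$ and let $f=\ell\cdot\mathbb 1\{\ell\le H_{\kappa-1}\}$. Then $\mathbb Ef\le\mu$ and $\operatorname{Var}f\le\mu H_{\kappa-1}$.

Let $f_m(a)=\mathbb E[f(\mathbf a)\mid\mathbf a_m=a]-\mathbb Ef$. The functions $\mathbf a\mapsto f_m(\mathbf a_m)$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces, so $\sum_m\mathbb Ef_m^2\le\operatorname{Var}f$. We also have

$$\mathbb E[f(\mathbf a^j)\mid b]-\mathbb Ef=\mathbb E[f_{m_j}(a_j)\mid b].$$

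By Jensen's inequality, this variable has second moment at most $\operatorname{Var}f/W$. The slots are independent given $b$, so

$$\operatorname{Var}\Big(\frac1k\sum_jf(\mathbf a^j)\Big)\le\Big(\frac1k+\frac1W\Big)\operatorname{Var}f\le\frac{2\mu}R .$$

By Chebyshev's inequality, the event has probability at most $8\mu/(\delta^2R)$.

*(iv) Two slots, each with at most $W$ hits, have hits of a common colour.* Let $\gamma$ be the probability of this for two given slots. It does not depend on $\kappa$. Label the graph at random, independently across vertices:

- For $a\in A$, draw a position $m$ and a tuple $\mathbf a$ with $\mathbf a_m=a$. Pick a uniform $(\mathbf a,\sigma)\in S$ and use the label $\sigma_m$.
- For $b\in B$, draw one slot as in a test at $b$. Use the colour of a uniform hit in it.

When there is nothing to pick, use any label. On a uniform edge $ab$, the two draws are distributed as two distinct slots of a test. The edge is thus satisfied with probability at least $\gamma/W^2$, so $\gamma\le\eta W^2$. There are at most $W^2$ pairs of slots, so event (iv) has probability at most $\eta W^4=\delta/2$.

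Events (i)–(iii) have total probability at most $13\mu/(\delta^2R)\le\delta/2$. Suppose that none of the four events occurs. There are then at most $(\mu+3\delta/4)k\le(\beta+\delta)k$ hits, which is (a). A light slot has at most $k/R$ hits and a medium slot at most $\delta k/4$, which gives (b). Every slot has at most $W$ hits, so (c) holds as well. ∎

**Proof of Proposition 3.3.** Let $\varphi(x)=1-e^{-x}$ in the coverage case and $\varphi(x)=x$ in the modular case. Choose a rational $z\in(p,\min(1,z^\star))$ with $\beta(1-z)\le\tau^\star+\varepsilon/2$. Then $\Gamma(z)<1-q$. If $p=0$, take $\theta=1$. Otherwise take a rational $\theta\le1$ slightly larger than $1-p/z$. In both cases we can ensure

$$\theta(1-e^{-\beta z})<1-q.\tag{2}$$

Apply the construction of Section 3.2 to Proposition 3.2 with a small $\delta$. Below, $o(1)$ denotes quantities tending to $0$ with $\delta$, uniformly in the instance and in $S$.

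*YES case.* Let $S$ be aligned on a test, with colour $c$. If $c$ is fine, the hits receive the $k$ distinct singletons. If $c$ is coarse and the objective is open, exactly one hit receives $\mathbb Z_k$. In both cases the value is $1$. The fraction of objectives below $1$ is thus $z(1-\theta)$. This is $0$ if $p=0$ and less than $p$ otherwise, so $\mathrm{OPT}_p\ge1$.

*NO case.* Fix $S$ of size at most $\lceil\beta K\rceil$, and a test on which it is $\delta$-scattered. Let $n_c$ be the number of hits of colour $c$, and $N$ the number of colours that occur. Each such colour occurs in one slot only, so

$$n_c\le\delta k,\qquad N\le\sum_cn_c\le(\beta+\delta)k .$$

In an open objective, each of these colours independently is coarse and receives $\mathbb Z_k$ with probability $z/k$. Since $k\ge1/\delta$, the probability that some coarse colour contributes is

$$\theta\big(1-(1-z/k)^N\big)\le\theta(1-e^{-\beta z})+o(1).$$

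Let $X$ be the value contributed by the fine colours alone.

- In the modular case, $X=\sum_{c\text{ fine}}n_c/k$. Its mean is at most $(1-z)(\beta+\delta)$, and its variance is at most $\sum_c(n_c/k)^2\le\delta(\beta+\delta)$.
- In the coverage case, $\mathbb EX=1-(1-(1-z)/k)^N$. Resampling one colour changes $X$ by at most $1/k$. By the Efron–Stein inequality, the variance is at most $N/k^2\le\delta(\beta+\delta)$.

In both cases $\mathbb EX\le\varphi(\beta(1-z))+o(1)\le\varphi(\tau^\star)+\varepsilon/2+o(1)$. Chebyshev's inequality gives $\mathbb P(X>\varphi(\tau^\star)+\varepsilon)=o(1)$.

The tests on which $S$ is not scattered account for at most a fraction $\delta$ of the objectives. Hence the fraction of all objectives above $\varphi(\tau^\star)+\varepsilon$ is at most $\theta(1-e^{-\beta z})+o(1)$. By (2), this is less than $1-q$ for small $\delta$. Therefore $Q_q(F(S))\le\varphi(\tau^\star)+\varepsilon$. ∎

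**Proof of Proposition 4.1.** We may assume $z^\star<1$, $\mathrm{OPT}_p>0$ and $\varepsilon<\rho^\star$, as otherwise any set will do. Let $S^\star$ be optimal for $Q_p$. By monotonicity we can take $|S^\star|=K$.

Suppose first that $0<v\le\mathrm{OPT}_p$. The vector $y_i^\star=\mathbb 1\{F_i(S^\star)\ge v\}$ then lies in $P$. Write $\langle x,x'\rangle=\frac1d\sum_ix_ix'_i$, with associated norm $\|\cdot\|$. Put $\tau=\beta(1-z)$ and $I_z=\{i:y_i>1-z\}$. Let $\mathrm{fail}_z(S)$ be the fraction of indices $i$ with $F_i(S)<(1-e^{-\tau})v$, or equivalently $r_i(S)>e^{-\tau}$.

*Step 1: a bound valid for every guess.* The function $x\mapsto(1-e^{\tau-\beta x})_+$ vanishes on $[0,1-z]$ and is concave on $[1-z,1]$. On $[0,1]$, it therefore lies above the line $x\mapsto\frac{x-(1-z)}z(1-e^{-\beta z})$. Averaging over the coordinates of any $y\in P$ gives

$$\frac1d\sum_i\min\big(1,e^{\tau-\beta y_i}\big)\le1-\Gamma(z).\tag{3}$$

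Count all indices outside $I_z$ as failures, and apply Markov's inequality inside $I_z$. With (3), this gives, for every $S$,

$$\mathrm{fail}_z(S)\le1-\Gamma(z)+\frac{e^\tau}d\sum_{i\in I_z}\big(r_i(S)-e^{-\beta y_i}\big).\tag{4}$$

*Step 2: one run.* The function $\min(F_i,v)$ is monotone submodular. Hence $\sum_{u\in S^\star}(r_i(S)-r_i(S\cup\{u\}))\ge y_i^\star r_i(S)$ for all $i$ and $S$. The element chosen in line 7 is at least as good as a uniform element of $S^\star$. So, for any non-negative weights $w$,

$$\frac1d\sum_iw_i\Big[r_i(S_{t+1})-\Big(1-\frac{y_i}K\Big)r_i(S_t)\Big]\le\langle g^t,y-y^\star\rangle,\qquad g^t_i=\frac{w_ir_i(S_t)}K.\tag{5}$$

Define

$$\Phi^z_t=\frac1d\sum_{i\in I_z}\Big(1-\frac{y_i}K\Big)^{T-t}r_i(S_t).$$

With the weights of line 5, the left side of (5) is $\Phi^z_{t+1}-\Phi^z_t$. Summing over $t$ gives $\Phi^z_T\le\Phi^z_0+\langle g,y-y^\star\rangle$. Since $T\ge\beta K$, we have $\Phi^z_0\le\frac1d\sum_{i\in I_z}e^{-\beta y_i}$. By (4),

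$$\mathrm{fail}_z(S_T)\le1-\Gamma(z)+e^\tau\langle g,y-y^\star\rangle.\tag{6}$$

*Step 3: some run is good.* We have $\|g\|\le T/K\le L:=\beta+1$, and the step size in line 10 is $1/(L\sqrt J)$. Projection onto $P$ does not increase the distance to $y^\star$. The next guess $y'$ therefore satisfies

$$\|y'-y^\star\|^2\le\|y-y^\star\|^2-\frac{2\langle g,y-y^\star\rangle}{L\sqrt J}+\frac1J .$$

The initial distance is at most $1$. Summing over the $J$ runs shows that in some run

$$\langle g,y-y^\star\rangle\le L/\sqrt J.\tag{7}$$

Choose $z\in(z^\star,1)$ with $\tau\ge\tau^\star-\varepsilon/2$. Then $1-\Gamma(z)<q$. For a large enough constant $J$, (6) and (7) give $\mathrm{fail}_z(S_T)<q$ in some run. The output $S$ thus satisfies

$$Q_q(F(S))\ge(\rho^\star-\varepsilon/2)\,v.\tag{8}$$

*Step 4: finding $v$.* We have $\mathrm{OPT}_p=F_i(S^\star)$ for some $i$. This value lies between $\max_{u\in S^\star}F_i(\{u\})$ and $K$ times that maximum. Take as candidates the positive numbers $(1+\varepsilon/2)^jF_i(\{u\})$ with $i\in[d]$, $u\in\mathcal V$ and $0\le j\le\log_{1+\varepsilon/2}K$. One of them lies in $[\mathrm{OPT}_p/(1+\varepsilon/2),\mathrm{OPT}_p]$.

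Condition (8) can be checked, and it holds for every candidate up to $\mathrm{OPT}_p$. Binary search finds a candidate that satisfies (8) and whose successor, if there is one, does not. This candidate is at least $\mathrm{OPT}_p/(1+\varepsilon/2)$, which gives the ratio $\rho^\star-\varepsilon$. The search tries $O(\log(nd))$ targets, each costing $O(nK)$ evaluations. ∎

**Proof of Proposition 4.2.** We keep the notation of the previous proof. Let $\xi=\varepsilon/(4\beta)$, and let $Z$ be the set of multiples of $\xi$ in $(p,1)$. Extend $\Gamma$ by $\Gamma(p)=0$, and put $\gamma=\min_{x\in[p,1]}(\Gamma(x+\xi)-\Gamma(x))>0$. It suffices to find, for any given $0<v\le\mathrm{OPT}_p$, a set $S$ of the allowed size with

$$\mathrm{fail}_z(S)\le1-\Gamma(z)+\gamma/2\qquad\text{for all }z\in Z.\tag{9}$$

To see this, fix $q$. If $z^\star\ge1-2\xi$, then $\rho^\star\le\varepsilon/2$ and (8) is trivial. Otherwise some $z\in Z$ lies in $[z^\star+\xi,z^\star+2\xi]$, and (9) gives $\mathrm{fail}_z(S)<q$, hence (8). Step 4 then applies, with (9) as the condition to check. In particular we may assume $Z\neq\emptyset$.

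Let $M$ be a large integer constant. If $K<M^2$, we return $S^\star$, found by exhaustive search. This proves the proposition in that case, because $\rho^\star=0$ for $q\le p$.

Assume $K\ge M^2$. We first remove large marginal gains, as in Udwani (2018). Let $\bar r=\frac1d\sum_ir_i$. Build $S_0$ by adding elements for as long as one of them lowers $\bar r$ by at least $1/M$. Then $|S_0|\le M$. By submodularity, no later addition lowers $\bar r$ by more than $1/M$.

Start every run from $S_0$, with $T=\lceil\beta K\rceil-M$. We balance the potentials $\Phi^z_t$ by the approachability argument of Blackwell (1956). Replace the weights in line 5 by

$$w_i=\Big(1-\frac{y_i}K\Big)^{T-t-1}\sum_{z\in Z:\,i\in I_z}\omega^z_t,\qquad \omega_t^z=(\Phi^z_t-\Phi^z_0)_+\in[0,1].$$

With $\Delta^z_t=\Phi^z_{t+1}-\Phi^z_t$, inequality (5) becomes $\sum_z\omega_t^z\Delta^z_t\le\langle g^t,y-y^\star\rangle$.

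Let $D_t=\bar r(S_t)-\bar r(S_{t+1})$. Then $-D_t\le\Delta^z_t\le1/K$, with $D_t\le1/M$ and $\sum_tD_t\le1$. Hence

$$\sum_t(\Delta^z_t)^2\le\frac T{K^2}+\frac1M\le\frac{\beta+2}M.$$

Summing the inequality $(\omega^z_{t+1})^2\le(\omega^z_t+\Delta^z_t)^2$ over $z$ and $t$ yields

$$\sum_z(\omega^z_T)^2\le2\langle g,y-y^\star\rangle+\frac{|Z|(\beta+2)}M .$$

Now $\|g\|\le L:=|Z|(\beta+1)$. Use $J=M^2$ runs and the step size $1/(L\sqrt J)$. By (7), the right side is at most $3|Z|(\beta+2)/M$ in some run.

Finally, $T/K\ge\beta-1/M$ gives $\Phi^z_0\le\frac1d\sum_{i\in I_z}e^{-\beta y_i}+1/M$. By (4), that run satisfies, for all $z\in Z$,

$$\mathrm{fail}_z(S_T)\le1-\Gamma(z)+e^\beta\Big(\frac1M+\sqrt{\frac{3|Z|(\beta+2)}M}\Big).$$

This implies (9) when $M$ is large enough. ∎

**Proof of Proposition 4.3.** We first prove a tail bound. Let $X=\sum_uc_uB_u$, where $c_u\in[0,1]$ and the $B_u$ are independent Bernoulli variables. We claim that if $t\in[0,1]$, $\mathbb EX\ge t$ and $\tau\in(0,1)$, then

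$$\mathbb P(X<\tau)\le e^{\tau-t}.\tag{10}$$

By lowering the Bernoulli parameters, we may assume $\mathbb EX=t$.

If $\tau\ge1/2$, apply Theorem A.2 to $X+(1-\tau)$. Its mean $\lambda=t+1-\tau$ is at most $3/2<e-1$, so the bound is $e^{1-\lambda}=e^{\tau-t}$.

If $\tau<1/2$, let $t_1$ be the total mean of the terms with $c_u\ge\tau$. These terms all vanish with probability at most $e^{-t_1}$. Let $X'$ be the sum of the other terms, so that $X'/\tau$ has mean $\lambda=(t-t_1)/\tau$. By independence, it suffices to show $\mathbb P(X'<\tau)\le e^{-\tau(\lambda-1)}$. This is trivial for $\lambda\le1$. For $\lambda>1$ we have $\max(1+\lambda,e)\le e^{1+(\lambda-1)/2}$. Theorem A.2, applied to $X'/\tau$, then gives the bound $e^{-(\lambda-1)/2}\le e^{-\tau(\lambda-1)}$. This proves (10).

We turn to the algorithm, with $\beta=1$. As before we may assume $\mathrm{OPT}_p>0$ and $\tau^\star>\varepsilon$, which implies $z^\star<1$ and $q>p$. Choose $z\in(z^\star,1)$ with $\tau=1-z\ge\tau^\star-\varepsilon/2$, and let $\delta=(\Gamma(z)-1+q)/3>0$. If $K<\delta^{-3}$, return $S^\star$ by exhaustive search.

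Otherwise, for a target $0<v\le\mathrm{OPT}_p$, put $c_{iu}=\min(1,F_i(\{u\})/v)$ and solve the linear system

$$x\in[0,1]^{\mathcal V},\qquad y\in P,\qquad\sum_ux_u\le K,\qquad\sum_uc_{iu}x_u\ge y_i\quad\text{for all }i.$$

It is feasible, since $(\mathbb 1_{S^\star},y^\star)$ is a solution. Put each $u$ in $S$ independently with probability $(1-\delta)x_u$. By (10),

$$\mathbb P\big(F_i(S)<\tau v\big)\le\min\big(1,e^{\tau-(1-\delta)y_i}\big)\le\min\big(1,e^{\tau-y_i}\big)+\delta .$$

By (3), the expected fraction of objectives below $\tau v$ is at most $1-\Gamma(z)+\delta=q-2\delta$. By Markov's inequality, this fraction is less than $q$ with probability at least $2\delta$. By Chebyshev's inequality, $\mathbb P(|S|>K)\le1/(\delta^2K)\le\delta$.

With probability at least $\delta$, we thus have both $|S|\le K$ and $Q_q(F(S))\ge\tau v$. Taking $\lceil2/\delta\rceil$ samples raises this probability above $2/3$. Do this for every candidate $v$ of Step 4 for which the system is feasible, and return the best sample of size at most $K$. The resulting ratio is at least $\tau/(1+\varepsilon/2)\ge\tau^\star-\varepsilon$. ∎
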